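# Product Selection in the Cross Moment Model: The Approximation Threshold Is 8/(3π) When Means Are Nonnegative

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of selecting $K$ out of $n$ alternatives to maximize expected utility in the cross moment model (CMM), which uses only the means and covariances of the utilities. For nonnegative means, any covariance matrix and any fixed $\epsilon>0$, a randomized polynomial time algorithm attains a fraction $8/(3\pi)-\epsilon$ of the optimum. No such algorithm attains $8/(3\pi)+\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For arbitrary means, with utility measured relative to the best single alternative, the threshold in the same sense is $64/(9\pi^2)$.**

**For large $K$, the algorithm rounds one semidefinite program by volume sampling. Its analysis rests on an inequality that bounds the expected regularized log-determinant of the sample from below by a Marchenko–Pastur value, at every scale at once. The hardness proof also shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the base $e$ in Nikolov's approximation of the largest principal subdeterminant is optimal.**

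***Index Terms*—Approximation algorithms, cross moment model (CMM), product-line selection, semidefinite optimization, volume sampling.**

## I. INTRODUCTION

Suppose that a firm has $n$ candidate products and can offer at most $K$ of them. A consumer attaches a random utility $U_i$ to product $i$ and takes the best product on offer. Products share components, so the utilities are correlated, and often only their mean vector $\mu$ and covariance matrix $\Sigma$ can be estimated. The cross moment model of Mishra, Natarajan, Tao and Teo [1] values an offered set $S$ at

$$Z(S)=\sup_{U\sim(\mu,\Sigma)}E\Big[\max_{i\in S}U_i\Big],\tag{1}$$

where the supremum is over all distributions with these moments. The firm's design problem is

$$Z_K^*=\max_{1\le|S|\le K}Z(S).\tag{2}$$

Problem (2) is the main application in [1], where it is used to choose packaging boxes and is solved by a greedy swapping heuristic. Later work has made the evaluation of (1) much cheaper (see [2], [3]). We know of no earlier approximation guarantee or hardness result for (2).

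When the joint distribution is given, the selection problem is well understood. For nonnegative utilities the expected maximum is monotone and submodular, and the greedy algorithm attains $1-1/e\approx0.632$ of the optimum (Nemhauser *et al.* [4]). This is best possible for correlated utilities unless $\mathrm P=\mathrm{NP}$, since the problem contains maximum coverage (Feige [5]). For independent utilities, Mehta *et al.* [6] give an approximation scheme. These results do not apply to (2), because the extremal distribution in (1) changes with $S$.

In this paper, we determine how well (2) can be approximated. Throughout,

$$c=\frac{8}{3\pi}\approx0.849,\qquad c^2\approx0.721 .$$

For every fixed $\epsilon>0$, we prove the following (Corollaries 1 and 2).

a) If $\mu\ge0$, a set with $Z(S)\ge(c-\epsilon)Z_K^*$ can be found in randomized polynomial time. The ratio $c+\epsilon$ is unattainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with zero means and unit variances.

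b) For arbitrary $\mu$, the gain $Z(S)-\max_i\mu_i$ can be approximated within $c^2-\epsilon$ in randomized polynomial time. The ratio $c^2+\epsilon$ is unattainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

No assumption is made on $\Sigma$. Both thresholds exceed $1-1/e$. Thus replacing a distribution by its first two moments makes product selection strictly easier to approximate. The algorithm rounds a semidefinite program (SDP) when $K$ is large in terms of $\epsilon$, and enumerates all sets otherwise.

The constant $c$ is the limiting average singular value of a large normalized square Gaussian matrix. It appears for that reason in the little Grothendieck problem over the orthogonal group (Bandeira *et al.* [7]). Here the Marchenko–Pastur law plays the role that the Poisson law plays for concave coverage problems (Barman *et al.* [8]).

The closest algorithmic work is that of Nikolov [9], who approximates the largest $K\times K$ principal subdeterminant within $e^{K+o(K)}$. His relaxation treats eigenvalues by the same kind of thresholding as ours. We round by volume sampling [10], with reweighting and additional independent draws as in Dereziński *et al.* [11]. Marcus *et al.* [12] use Laguerre polynomials, the finite form of the Marchenko–Pastur law, to select a subset with a large least singular value. The difficulty in (2) is that its objective is an integral of log-determinants over all scales. A single sample must be good at every scale, for vectors that need not be isotropic. Proposition 2 provides this. Our hardness reduction follows the plan of Feige [5], with random orthonormal bases in place of random partitions.

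Section II gives the semidefinite relaxation. Section III proves the sampling inequality and analyzes the algorithm. Section IV proves the matching hardness. Section V presents two examples, on factor models and on subdeterminants, and Section VI concludes.

## II. A SEMIDEFINITE RELAXATION

We write $\|\cdot\|_F$ for the Frobenius norm and $\|X\|_*=\operatorname{tr}(X^TX)^{1/2}$ for the sum of the singular values. Recall that $\|XY\|_*\le\|X\|_F\|Y\|_F$ and $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$. Logarithms are natural.

Number the alternatives so that $\mu_1=\max_i\mu_i$. Choose vectors $v_1,\dots,v_n$ spanning $\mathbb R^d$ with $\Sigma_{ij}=v_i^Tv_j$. For a probability vector $x$, define

$$\bar v=\sum_ix_iv_i,\qquad A(x)=\sum_ix_i(v_i-\bar v)(v_i-\bar v)^T,\qquad G(x)=\operatorname{tr}A(x)^{1/2}.$$

Factoring a positive semidefinite block matrix and applying the Cauchy–Schwarz inequality gives, for every $Q\succ0$,

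$$\begin{pmatrix}A&X\\X^T&P\end{pmatrix}\succeq0\quad\Longrightarrow\quad\operatorname{tr}X\le\sqrt{\operatorname{tr}(Q^{-1}A)\operatorname{tr}(QP)}.\tag{3}$$

If $A$ is singular, all four blocks can be compressed to the range of $A$ without changing $\operatorname{tr}X$.

Formula (4) below is due to Ahipaşaoğlu *et al.* [2]; see also [3]. We include a short proof that covers singular $\Sigma$.

*Proposition 1:* For every nonempty $S$,

$$Z(S)=\max\{\mu^Tx+G(x):\ x\text{ a probability vector supported on }S\}.\tag{4}$$

Moreover, $Z_K^*\le Z_K^{\rm SDP}$, where

$$\begin{aligned}Z_K^{\rm SDP}=\max_{x,X,P}\quad&\mu^Tx+\operatorname{tr}X\\ \text{s.t.}\quad&\begin{pmatrix}1&\sum_ix_iv_i^T&0\\ \sum_ix_iv_i&\sum_ix_iv_iv_i^T&X\\0&X^T&P\end{pmatrix}\succeq0,\\&P\preceq I,\quad\operatorname{tr}P\le K,\quad x\ge0,\quad\textstyle\sum_ix_i=1.\end{aligned}\tag{5}$$

*Proof:* The feasible utilities in (1) are $U_i=\mu_i+v_i^T\xi$, where $\xi$ has mean zero and identity covariance. Let $J\in S$ be the chosen alternative, let $x$ be its law, and put $A=A(x)$. Then $EU_J=\mu^Tx+E(v_J-\bar v)^T\xi$. Apply (3) to the second moment matrix of $(v_J-\bar v,\xi)$, with $Q=A^{1/2}$ on the range of $A$. This gives $EU_J\le\mu^Tx+G(x)$.

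Conversely, given $x$, draw $J$ from $x$. Let $\xi$ be $A^{-1/2}(v_J-\bar v)$ plus an independent standard Gaussian vector in the kernel of $A$. This $\xi$ is feasible and $EU_J=\mu^Tx+G(x)$, which proves (4).

By a Schur complement, the first constraint of (5) is the hypothesis of (3) with $A=A(x)$. If $x$ has at most $K$ nonzero entries, then $A(x)$ has rank less than $K$. We may then take $X=A(x)^{1/2}$ and let $P$ be the projection onto its range. ∎

The same argument shows that $Z(S)$ is the value of (5) with $x$ restricted to $S$ and the trace constraint removed.

## III. ROUNDING THE RELAXATION

One scalar function governs both the algorithm and the hardness proof:

$$L(z)=\min_{\zeta>0}\big\{\log(1+z\zeta)+\zeta-1-\log\zeta\big\},\qquad z>0.\tag{6}$$

It is the mean of $\log(1+zW)$ when $W$ has the Marchenko–Pastur law with ratio one, although we do not use this fact.

Write $z=\sigma/(1-\sigma)^2$ with $0<\sigma<1$. The minimizer in (6) is $\zeta=1-\sigma$, and $L(z)=-2\log(1-\sigma)-\sigma$. Integration by parts gives

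$$\frac1{2\pi}\int_0^\infty L(z)z^{-3/2}\,dz=\frac1\pi\int_0^1\frac{1+\sigma}{\sqrt\sigma}\,d\sigma=c.\tag{7}$$

We also have, for $A\succeq0$, the elementary identity

$$\frac1{2\pi}\int_0^\infty\log\det(I+zA)\,z^{-3/2}\,dz=\operatorname{tr}A^{1/2}.\tag{8}$$

### A. A Sampling Inequality

For a symmetric $n\times n$ matrix $0\preceq H\preceq I$, the determinantal process with kernel $H$ is the random subset $\mathcal D$ of $\{1,\dots,n\}$ that satisfies

$$E\prod_{i\in\mathcal D}t_i=\det\big(I+H\operatorname{diag}(t_i-1)\big)\quad\text{for all }t\in\mathbb R^n.\tag{9}$$

It exists and can be sampled in polynomial time [13]. Its indicator vector has means $H_{ii}$ and covariance matrix $\operatorname{diag}(H_{ii})-(H_{ij}^2)\preceq\operatorname{diag}(H_{ii})$.

Let $a_1,\dots,a_n\in\mathbb R^r$ satisfy $A=\sum_ia_ia_i^T=\operatorname{diag}(\lambda_1,\dots,\lambda_r)\succ0$. Fix $\theta>0$ and $\rho_1,\dots,\rho_n>0$, and define

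$$\gamma_k=\min(1,\lambda_k/\theta),\qquad\Gamma=\operatorname{diag}(\gamma_k),\qquad g_i=\Gamma^{1/2}A^{-1/2}a_i,\qquad y_i=|g_i|^2+\rho_i.$$

Note that $\sum_ig_ig_i^T=\Gamma\preceq I$. The sample is generated as follows.

a) Draw $\mathcal D$ from the determinantal process with kernel $H_{ij}=g_i^Tg_j$.

b) Let $\nu_i$ be $\mathbf 1\{i\in\mathcal D\}$ plus an independent Poisson variable with mean $\rho_i$.

c) Set $\hat A=\sum_i(\nu_i/y_i)\,a_ia_i^T$.

Then $E\nu_i=y_i$, $\operatorname{Cov}(\nu)\preceq\operatorname{diag}(y)$ and $E\hat A=A$.

*Proposition 2:* For every $z>0$,

$$E\log\det(I+z\hat A)\ \ge\ \sum_{k=1}^r\gamma_k\,L(z\lambda_k/\gamma_k).\tag{10}$$

Consequently,

$$E\operatorname{tr}\hat A^{1/2}\ \ge\ c\sum_{k=1}^r\sqrt{\gamma_k\lambda_k}.\tag{11}$$

The proof writes the expected reciprocal determinant as a Gaussian integral. It then compares the integrand, point by point, with a function whose integral is one. That function comes from dividing a determinant by itself, as in the supersymmetry method [14]. It is computed using the fact that expectation and determinant commute for Poisson samples (see Dereziński *et al.* [15]).

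*Proof:* Let $\phi$ be a standard complex Gaussian vector in $\mathbb C^r$, so that $E_\phi e^{-\phi^*Y\phi}=1/\det(I+Y)$ for $Y\succeq0$. Define the following functions of $\phi$:

$$f_i=\exp(-z|a_i^T\phi|^2/y_i),\qquad M=\sum_if_i\,g_ig_i^T\succ0,\qquad h=\exp\Big(-\sum_i\rho_i(1-f_i)\Big).$$

Also put $b_k=z\lambda_k/\gamma_k$, $B=\operatorname{diag}(b_k)$, $b=z\theta$ and $\kappa=e^{L(b)}$. Since $1/\det(I+z\hat A)=E_\phi\prod_if_i^{\nu_i}$, formula (9) gives

$$E\,\frac{\kappa^{|\mathcal D|}}{\det(I+z\hat A)}=E_\phi\big[h\det(I-\Gamma+\kappa M)\big].\tag{12}$$

Next let $\tilde\nu_i$ be independent Poisson variables with means $y_i$, and let $\tilde A=\sum_i(\tilde\nu_i/y_i)a_ia_i^T$. The determinant $\det(I+z\tilde A)$ is affine in each $\tilde\nu_i$. For any affine function $p$, we have $E[f_i^{\tilde\nu_i}p(\tilde\nu_i)]=e^{-y_i(1-f_i)}p(y_if_i)$. Hence

$$\begin{aligned}1&=E_\phi E\Big[\det(I+z\tilde A)\prod_if_i^{\tilde\nu_i}\Big]\\&=E_\phi\Big[e^{-\sum_iy_i(1-f_i)}\det\Big(I+z\sum_if_ia_ia_i^T\Big)\Big]\\&=E_\phi\big[h\,e^{\operatorname{tr}M-\operatorname{tr}\Gamma}\det(I+BM)\big].\end{aligned}\tag{13}$$

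We claim that every $M\succ0$ satisfies

$$\det(I-\Gamma+\kappa M)\le\Big(\prod_{k:\lambda_k\ge\theta}\kappa e^{-L(b_k)}\Big)\,e^{\operatorname{tr}M-\operatorname{tr}\Gamma}\det(I+BM).\tag{14}$$

Split the coordinates into those with $\lambda_k\ge\theta$ and the rest. Either group may be empty. Then $\Gamma=\operatorname{diag}(I,\Gamma_2)$ and $B=\operatorname{diag}(B_1,bI)$. Let $M_1=M_{11}$ and $M_2=M_{22}-M_{21}M_{11}^{-1}M_{12}$. Schur complements give

$$\begin{aligned}\det(I-\Gamma+\kappa M)&=\det(\kappa M_1)\det(I-\Gamma_2+\kappa M_2),\\ \det(I+BM)&\ge\det(I+B_1M_1)\det(I+bM_2),\\ \operatorname{tr}M&\ge\operatorname{tr}M_1+\operatorname{tr}M_2 .\end{aligned}$$

The second line uses $(B_1^{-1}+M_1)^{-1}\preceq M_1^{-1}$. It therefore suffices to prove (14) for each group separately.

For the first group we use Fiedler's inequality [16]: if symmetric matrices have eigenvalues $\alpha_k$ and $\beta_k$, the determinant of their sum is at least $\min_\pi\prod_k(\alpha_k+\beta_{\pi(k)})$, where $\pi$ runs over permutations. Apply it to $B_1^{-1}+M_1$. For some ordering $m_k$ of the eigenvalues of $M_1$, we get $\det(I+B_1M_1)\ge\prod_k(1+b_km_k)$. By (6),

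$$m_k\le e^{-L(b_k)}e^{m_k-1}(1+b_km_k).$$

Multiplying over $k$ gives (14) for this group.

For the second group, work in an eigenbasis of $M_2$. Let $m_k$ be its eigenvalues, and let $t_k\in[0,1]$ be the diagonal entries of $\Gamma_2$ in this basis. Hadamard's inequality gives $\det(I-\Gamma_2+\kappa M_2)\le\prod_k(1-t_k+\kappa m_k)$. As $\sum_kt_k=\operatorname{tr}\Gamma_2$, it remains to show that

$$t+\log(1-t+\kappa m)\le\ell(m):=m+\log(1+bm)\qquad(0\le t\le1,\ m>0).$$

By (6), $\ell(m)\ge1+\log(\kappa m)$. If $\kappa m\ge1$, the left side is nondecreasing in $t$, so it is at most $1+\log(\kappa m)$. If $\kappa m<1$, the left side is at most $\kappa m$. In that case $\kappa m\le\ell(m)$, because $\ell$ is concave with $\ell(0)=0$ and $\ell(1/\kappa)\ge1$. This proves (14).

Combining (12)–(14) with Jensen's inequality and $E|\mathcal D|=\operatorname{tr}\Gamma$, we obtain

$$L(b)\operatorname{tr}\Gamma-E\log\det(I+z\hat A)\le\sum_{k:\lambda_k\ge\theta}\big(L(b)-L(b_k)\big).$$

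This is (10). Integrating it with (7) and (8) gives (11). ∎

### B. The Algorithm

Let $0<\epsilon\le1/12$ and $K\ge\epsilon^{-5}$, and put $K'=(1-3\epsilon)K$.

a) Solve (5) to obtain $(x,X,P)$. If $A(x)=0$, return $\{1\}$. Otherwise work in an eigenbasis of the range of $A=A(x)$, and let $r$ be its dimension.

b) Choose $\theta$ so that $\sum_k\min(1,\lambda_k/\theta)=\min(K',r)$.

c) On the support of $x$, generate the sample of Section III-A with $a_i=\sqrt{x_i}(v_i-\bar v)$ and $\rho_i=\epsilon Kx_i$.

d) Let $s=\sum_i\nu_i$ and $\tau=\sum_ix_i\nu_i/y_i$. If $s\le(1-\epsilon)K$ and $|\tau-1|\le\epsilon$, return $S=\{1\}\cup\{i:\nu_i>0\}$. Otherwise return $S=\{1\}$.

The output always has at most $K$ elements.

*Proposition 3:* Let $0<\epsilon\le1/12$ and $K\ge\epsilon^{-5}$. For all $\mu$ and $\Sigma$,

$$EZ(S)-\mu_1\ge(c^2-11\epsilon)(Z_K^{\rm SDP}-\mu_1).$$

If $\mu\ge0$, then also $EZ(S)\ge(c-7\epsilon)Z_K^{\rm SDP}$.

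*Proof:* If $A=0$, then $X=0$ and $Z_K^{\rm SDP}=\mu_1$. So assume $A\ne0$. Note that $\operatorname{tr}X\ge0$ by optimality. Put

$$R=\sum_k\sqrt{\gamma_k\lambda_k},\qquad Q=\operatorname{diag}\big(\sqrt{\max(\lambda_k,\theta)}\big).$$

Then $\operatorname{tr}(Q^{-1}A)=R$ and $R=\operatorname{tr}(Q-\sqrt\theta I)+\sqrt\theta\operatorname{tr}\Gamma$. For every $r\times r$ matrix $0\preceq Y\preceq I$, it follows that

$$\operatorname{tr}(QY)\le\operatorname{tr}(Q-\sqrt\theta I)+\sqrt\theta\operatorname{tr}Y\le R\max(1,\operatorname{tr}Y/K').\tag{15}$$

When $r\le K'$, the last step uses $\operatorname{tr}Y\le r=\operatorname{tr}\Gamma$.

We use (15) three times. With $Y=P$, inequality (3) gives

$$R\ge\sqrt{K'/K}\,\operatorname{tr}X\ge(1-2\epsilon)\operatorname{tr}X.\tag{16}$$

With $Y$ the projection onto the range of $\hat A$, whose rank is at most $s$, it gives

$$\operatorname{tr}\hat A^{1/2}\le\sqrt{\operatorname{tr}(Q^{-1}\hat A)\,R\max(1,s/K')}.\tag{17}$$

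With $Y$ of rank one, (15) gives $Q\preceq RI$, and hence $\operatorname{tr}A\le R^2$.

We next bound the loss on the event $\mathcal F$ that the test in step d) fails. Since $\operatorname{Cov}(\nu)\preceq\operatorname{diag}(y)$ and $y_i\ge\epsilon Kx_i$,

$$E\tau=1,\qquad\operatorname{Var}\tau\le\frac1{\epsilon K},\qquad Es\le(1-2\epsilon)K,\qquad\operatorname{Var}s\le K.$$

Chebyshev's inequality gives $\Pr(\mathcal F)\le2\epsilon^2$. Therefore

$$E\big[\mathbf 1_{\mathcal F}\max(1,s/K')\big]\le\frac{K\Pr(\mathcal F)+E(s-K)_+}{K'}\le\frac{2\epsilon^2K+\sqrt K}{K'}\le4\epsilon^2.$$

By (17), the Cauchy–Schwarz inequality and $E\hat A=A$, we have $E[\mathbf 1_{\mathcal F}\operatorname{tr}\hat A^{1/2}]\le2\epsilon R$. Proposition 2 then yields

$$E\big[\mathbf 1_{\mathcal F^c}\operatorname{tr}\hat A^{1/2}\big]\ge(c-2\epsilon)R.\tag{18}$$

Define a probability vector $\hat x$ supported on $S$ as follows. On $\mathcal F$ it is the point mass at alternative 1. Off $\mathcal F$, let $\hat x_i=x_i\nu_i/(y_i\tau)$.

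The vector $\psi=\sum_i(x_i\nu_i/y_i)(v_i-\bar v)$ has mean zero, and $E|\psi|^2\le\operatorname{tr}A/(\epsilon K)\le\epsilon^4R^2$. Off $\mathcal F$, the quantity $G(\hat x)$ is the norm $\|\cdot\|_*$ of the matrix with columns $\sqrt{\hat x_i}(v_i-\bar v-\psi/\tau)$. The triangle inequality gives

$$G(\hat x)\ge\tau^{-1/2}\operatorname{tr}\hat A^{1/2}-|\psi|/\tau.$$

Together with (16) and (18), this shows that

$$EG(\hat x)\ge\big[(1-\epsilon/2)(c-2\epsilon)-2\epsilon^2\big]R\ge(c-5\epsilon)\operatorname{tr}X.\tag{19}$$

For the means, let $\Delta(x)=\sum_i(\mu_1-\mu_i)x_i$. All its terms are nonnegative, so

$$E\Delta(\hat x)\le\Delta(x)/(1-\epsilon).\tag{20}$$

Suppose first that $\mu\ge0$. Then $\Delta(x)\le\mu_1\le Z_K^{\rm SDP}$. By (4), (19) and (20),

$$EZ(S)\ge\mu^Tx-2\epsilon\mu_1+(c-5\epsilon)\operatorname{tr}X\ge(c-7\epsilon)Z_K^{\rm SDP}.$$

For general $\mu$, let $t=(c-5\epsilon)(1-\epsilon)$. Mix $\hat x$, with weight $t^2$, and the point mass at alternative 1. By the law of total variance, the matrix $A(\cdot)$ of the mixture dominates $t^2A(\hat x)$. Thus (4) gives $Z(S)-\mu_1\ge tG(\hat x)-t^2\Delta(\hat x)$. Taking expectations,

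$$EZ(S)-\mu_1\ge(c-5\epsilon)^2(1-\epsilon)\big(\operatorname{tr}X-\Delta(x)\big)\ge(c^2-11\epsilon)(Z_K^{\rm SDP}-\mu_1).\qquad∎$$

*Corollary 1:* For every fixed $\epsilon>0$, there is a randomized polynomial time algorithm that, given rational $\mu$, $\Sigma\succeq0$ and $K$, returns a set $S$ with $|S|\le K$. With probability at least $2/3$,

$$Z(S)-\mu_1\ge(c^2-\epsilon)(Z_K^*-\mu_1),$$

and, if $\mu\ge0$, also $Z(S)\ge(c-\epsilon)Z_K^*$.

*Proof:* We may assume $\epsilon\le1$. Let $\epsilon'=\epsilon/13$. If $K<\epsilon'^{-5}$, evaluate every set of size at most $K$. Otherwise, run the algorithm $O(1/\epsilon')$ times with parameter $\epsilon'$ and keep the best set. This suffices, because a random variable in $[0,1]$ with mean $\alpha$ is at least $\alpha-\epsilon'$ with probability at least $\epsilon'$.

By (4) applied to pairs, $Z_K^*-\mu_1$ is either zero or at least $2^{-p}$, with $p$ polynomial in the input length. Computing the SDP solutions and eigenvectors to polynomially many bits therefore costs at most a further $\epsilon'$. ∎

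## IV. HARDNESS OF APPROXIMATION

We construct unit vectors in $\mathbb R^K$ for which two cases are hard to tell apart. In the first, some $K$ of the vectors are orthonormal. In the second, no $K$ of them do appreciably better than independent random vectors.

### A. Combinations of Random Bases

Let $\mathcal W$ and $\mathcal B$ be finite sets and let $K=N|\mathcal W|$. View $\mathbb R^K$ as a direct sum of copies of $\mathbb R^N$, one for each $w\in\mathcal W$. For each $(w,b)\in\mathcal W\times\mathcal B$, draw an independent Haar matrix $O_{w,b}\in SO(N)$ and place its columns in the summand $w$. Let $O$ be the $K\times|\mathcal B|K$ matrix of all these columns.

The rows of a $|\mathcal B|K\times K$ matrix $C$ fall into corresponding blocks $C_{w,b}$. Call $C$ *$\delta$-diffuse* if

$$\|C\|_F^2\le K\qquad\text{and}\qquad\|C_{w,b}\|_F^2\le\delta N\quad\text{for all }w,b.$$

Write $F_z(Y)=\log\det(I+zY^TY)$. The function $\sigma\mapsto\log(1+z\sigma^2)$ is $\sqrt z$-Lipschitz, so Mirsky's inequality for singular values gives

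$$|F_z(Y)-F_z(Y')|\le\sqrt z\,\|Y-Y'\|_*.\tag{21}$$

*Proposition 4:* Let $0<\delta<1$, and let $N$ be large enough in terms of $\delta$ and $|\mathcal B|$. Fix a $\delta$-diffuse matrix $C$ and $z>0$. Each of the following holds with probability at least $1-\exp(-(N-2)\delta^2K/24)$:

$$\|OC\|_*\le(e^{4\delta}c+2\delta)K,\qquad F_z(OC)\le\big(L(e^{8\delta}z)+\delta+2\delta\sqrt z\big)K.\tag{22}$$

*Proof:* Multiply the first column of each $O_{w,b}$ by an independent random sign, and call the resulting matrix $\tilde O$. Its blocks are Haar on the full orthogonal group, so its law is invariant under a sign change of any column. By the Cauchy–Binet formula,

$$e^{F_z(\tilde OC)}=\sum_{|T|=|T'|}z^{|T|}\det(\tilde O_T^T\tilde O_{T'})\det\big((CC^T)_{T',T}\big),$$

where $T$ and $T'$ are sets of columns of $\tilde O$. The terms with $T\ne T'$ have mean zero.

Suppose $T$ has $k_{w,b}$ columns in block $(w,b)$, and let $k_w=\sum_bk_{w,b}$. Write $(N)_k=N(N-1)\cdots(N-k+1)$. Appending $k$ orthonormal Haar columns to $j$ linearly independent vectors in $\mathbb R^N$ multiplies their Gram determinant by $\binom{N-j}k/\binom Nk$ on average. Indeed, each $k\times k$ minor of the new columns has mean square $1/\binom Nk$. Hence

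$$E\det(\tilde O_T^T\tilde O_T)=\prod_w\frac{(N)_{k_w}}{\prod_b(N)_{k_{w,b}}},$$

which is zero if some $k_w>N$. For $0\le k\le N$ and $\zeta>0$, we have

$$(N)_k\le e\sqrt N\,(N\zeta)^ke^{N(\zeta-1-\log\zeta)},\qquad\log\frac{N^k}{(N)_k}\le\frac{k^2}N\le8\delta k+(2k-8\delta N)_+.$$

The first bound follows from $(N\zeta)^{N-k}/(N-k)!\le e^{N\zeta}$ and $N!\le e\sqrt N(N/e)^N$. The second follows from $-\int_0^t\log(1-s)\,ds\le t^2$, and then by separating the cases $k\le8\delta N$ and $k>8\delta N$.

Put $t=e^{8\delta}z\zeta$. For a set $\mathcal J$ of blocks, let $D_{\mathcal J}$ be the diagonal matrix with entries $e^2$ on these blocks and $1$ elsewhere. For each $T$, the sum of the positive parts above is attained by one set $\mathcal J$. Summing over all $\mathcal J$ and then over $T$ gives

$$Ee^{F_z(\tilde OC)}\le(e\sqrt N)^{|\mathcal W|}e^{K(\zeta-1-\log\zeta)}\sum_{\mathcal J}e^{-8\delta N|\mathcal J|}\det(I+tC^TD_{\mathcal J}C).$$

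The last determinant has order $K$, and $\operatorname{tr}(C^TD_{\mathcal J}C)\le K+8\delta N|\mathcal J|$. By the arithmetic-geometric mean inequality, the determinant is at most $(1+t)^Ke^{8\delta N|\mathcal J|}$. There are $2^{|\mathcal W||\mathcal B|}$ sets $\mathcal J$. Minimizing over $\zeta$ and using Jensen's inequality, we get

$$EF_z(\tilde OC)\le\big(L(e^{8\delta}z)+\beta\big)K,\qquad\beta=N^{-1}\log\big(2^{|\mathcal B|}e\sqrt N\big).\tag{23}$$

We also have $EF_z(\tilde OC)\le zE\|\tilde OC\|_F^2\le zK$. In (8), use this bound for $z\le\beta$ and (23) for $z>\beta$. By (7),

$$E\|\tilde OC\|_*\le\big(e^{4\delta}c+2\sqrt\beta/\pi\big)K.$$

Moreover, $\|(O-\tilde O)C\|_*\le\|O-\tilde O\|_F\|C\|_F\le2K\sqrt{|\mathcal B|/N}$. For large $N$, the expectations of the two quantities in (22) are therefore below the stated bounds by at least $\delta K$ and $\delta\sqrt zK$, respectively.

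Finally, we use concentration on a product of copies of $SO(N)$ [17, Theorem 5.17]. A function that is $\Lambda$-Lipschitz for the Frobenius norm exceeds its mean by $s$ with probability at most $\exp(-(N-2)s^2/(24\Lambda^2))$. Our two functions of $O$ have $\Lambda=\sqrt K$ and $\Lambda=\sqrt{zK}$. ∎

### B. Reduction From Label Cover

A Label Cover instance consists of a simple biregular bipartite graph $(\mathcal U,\mathcal W,\mathcal E)$, with degrees $d_1$ on $\mathcal U$ and $d_2$ on $\mathcal W$, and a map $\pi_{uw}:\mathcal A\to\mathcal B$ for each edge $uw$. Labels $a_u\in\mathcal A$ and $b_w\in\mathcal B$ satisfy the edge if $\pi_{uw}(a_u)=b_w$.

We use the following standard consequence of the PCP theorem and parallel repetition [5], [18]. For every $\eta>0$, there are degrees and alphabets, depending only on $\eta$, for which it is NP-hard to distinguish two cases. In a *yes* instance, some labeling satisfies every edge. In a *no* instance, every labeling satisfies at most a fraction $\eta$ of the edges.

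Define $c_\delta=(e^{4\delta}c+2\delta+\sqrt{2\delta})/(1-\delta)$, which tends to $c$ as $\delta\to0$.

*Proposition 5:* Fix $0<\delta<1$ and let $\eta=\delta^5$. There is a randomized construction, of polynomial size, that maps a Label Cover instance to unit vectors $v_i\in\mathbb R^K$ with the following properties.

a) For a yes instance, some $K$ of the vectors are orthonormal.

b) For a no instance, with probability at least $1-e^{-K}$, every probability vector $x$ with at most $K$ nonzero entries satisfies

$$\operatorname{tr}\Big(\sum_ix_iv_iv_i^T\Big)^{1/2}\le c_\delta\sqrt K.\tag{24}$$

*Proof:* Let $m$ be a large even constant. Put $N=d_2m$, so that $K=N|\mathcal W|=m|\mathcal E|=d_1m|\mathcal U|$, and draw $O$ as in Section IV-A. Split each block $(w,b)$ into $d_2$ *parts* of $m$ columns, one part $(uw,b)$ for each edge at $w$.

Fix an orthogonal matrix $\Phi$ of order $d_1m$ whose rows form $d_1$ groups of size $m$, such that each column has squared norm $1/d_1$ in each group. To obtain it, take the unitary Fourier matrix of order $d_1$, replace each entry by its real $2\times2$ form, and tensor with $I_{m/2}$.

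There is one alternative $i=(u,a,j)$ for each $u\in\mathcal U$, $a\in\mathcal A$ and $j\le d_1m$. Thus $n=|\mathcal A|K$. Match the row groups of $\Phi$ with the edges at $u$. Let $\varphi_i\in\mathbb R^{|\mathcal B|K}$ carry group $uw$ of the $j$th column of $\Phi$ in the part $(uw,\pi_{uw}(a))$, and zeros elsewhere. Set $v_i=O\varphi_i$. Its $d_1$ pieces lie in different summands, so $|v_i|=1$.

Suppose that labels $a_u$, $b_w$ satisfy every edge. For each $u$, the vectors $v_{(u,a_u,j)}$ form an orthonormal basis of the span of the parts $(uw,b_w)$. Over all edges, these parts partition the columns of the matrices $O_{w,b_w}$. This proves a).

Now consider a no instance. Fix a set $S$ of $K$ alternatives and $\alpha\in\mathbb R^S$ with $|\alpha|^2=K$. Let $C$ have the columns $\alpha_i\varphi_i$ for $i\in S$, and put $\alpha_i=0$ off $S$. Define

$$p_{u,a}=\frac1{d_1m}\sum_j\alpha_{(u,a,j)}^2,\qquad p_u=\sum_ap_{u,a},\qquad q_{uw,b}=\sum_{a:\pi_{uw}(a)=b}p_{u,a}.$$

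The average of $p_u$ is one, and the rows of $C$ in part $(uw,b)$ have total squared norm $mq_{uw,b}$. We make $C$ diffuse in two steps, neither of which depends on $O$.

First, set to zero every part with $q_{uw,b}>1/\delta$. Since $\sum q_{uw,b}=|\mathcal E|$, this affects at most $\delta K$ rows. Let $q'=q\,\mathbf 1\{q\le1/\delta\}$. For each $w$, let $b_w$ index the block with the largest remaining squared norm, and write that squared norm as $\omega_wN$.

Give $w$ the label $b_w$, and give $u$ the label $a$ with probability $p_{u,a}/p_u$. If $p_u=0$, label $u$ arbitrarily and read the ratios below as zero. The expected fraction of satisfied edges is at least the edge average of $q_{uw,b_w}/p_u$, so this average is at most $\eta$. Using $q'\le\sqrt{q/\delta}$, biregularity and the Cauchy–Schwarz inequality,

$$\operatorname*{avg}_w\omega_w=\operatorname*{avg}_{uw}q'_{uw,b_w}\le\delta^{-1/2}\Big(\operatorname*{avg}_{uw}p_u\Big)^{1/2}\Big(\operatorname*{avg}_{uw}\frac{q_{uw,b_w}}{p_u}\Big)^{1/2}\le\sqrt{\eta/\delta}=\delta^2.$$

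So at most $\delta|\mathcal W|$ vertices have $\omega_w>\delta$. In the second step, set all blocks of these vertices to zero. The resulting matrix $C^\circ$ is $\delta$-diffuse.

The matrix $O(C-C^\circ)$ has rank at most $2\delta K$. Indeed, the first step involves at most $\delta K$ columns of $O$, and the second involves summands of total dimension at most $\delta K$. Each column of $O(C-C^\circ)$ is a sum of some of the orthogonal pieces of $\alpha_iv_i$, so the Frobenius norm of this matrix is at most $\sqrt K$. Hence

$$\|O(C-C^\circ)\|_*\le\sqrt{2\delta}\,K.\tag{25}$$

There are at most $(e|\mathcal A|)^K$ sets $S$. The sphere $|\alpha|=\sqrt K$ has a $\delta\sqrt K$-net with at most $(3/\delta)^K$ points. Choose $m$ so large that Proposition 4 applies and

$$(N-2)\delta^2/24\ge1+\log(3e|\mathcal A|/\delta).$$

By (22), (25) and a union bound, with probability at least $1-e^{-K}$ we have $\|OC\|_*\le(1-\delta)c_\delta K$ for every $S$ and every net point $\alpha$. For fixed $S$, the quantity $\|OC\|_*$ is a norm in $\alpha$. It is therefore at most $c_\delta K$ on the whole sphere. Taking $\alpha_i=\sqrt{Kx_i}$ gives (24). ∎

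*Corollary 2:* Let $\epsilon>0$, and suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

a) No randomized polynomial time algorithm approximates (2) within $c+\epsilon$, even if $\mu=0$ and all variances equal one.

b) No such algorithm approximates (2) within $c^2+\epsilon$ on instances with $\max_i\mu_i=0$.

*Proof:* Let $\Sigma$ be the Gram matrix of the vectors in Proposition 5, and let $\mu=0$. For a yes instance, the uniform distribution on $K$ orthonormal vectors has $G(x)=(K-1)/\sqrt K$. For a no instance, $A(x)\preceq\sum_ix_iv_iv_i^T$, so (4) and (24) give $Z_K^*\le c_\delta\sqrt K$. Take $\delta$ small and $m$ large. Evaluating $Z$ on the output of a $(c+\epsilon)$-approximation then separates the two cases, which proves a).

For b), give each of these alternatives the mean $-\sqrt K/2$, and add an alternative whose utility is identically zero. For a yes instance, $Z_K^*\ge(1-2/K)\sqrt K/2$. For a no instance, let $p$ denote the mass that $x$ puts on the original alternatives. Then

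$$Z_K^*\le\sqrt K\max_{p\ge0}\big(c_\delta\sqrt p-p/2\big)=c_\delta^2\sqrt K/2,$$

and the same argument applies.

To obtain rational inputs, compute rational unit vectors within distance $K^{-2}$ of the $v_i$, and round the means to the same accuracy. This changes each value $Z(S)$ with $|S|\le K$ by $O(K^{-3/2})$. ∎

## V. EXAMPLES

The first example shows, without any complexity assumption, that the constant $c$ in Proposition 3 is exact. The second applies the reduction to a classical design criterion.

*Example 1: One Product per Factor:* Suppose that $\mu\ge0$ and that the utilities are driven by at most $K$ factors, so that $\operatorname{rank}\Sigma\le K$. The trace constraint in (5) is then redundant, and $Z_K^{\rm SDP}$ is the value of offering all $n$ products. By Proposition 3, for $K\ge12^5$,

$$Z_K^*\ge(c-7K^{-1/5})\,Z(\{1,\dots,n\}).$$

As $K$ grows, one product per factor thus retains at least 84.8% of the value of the full catalog, however large that catalog is.

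The constant $c$ cannot be raised. Let $1/\delta\ge2$ be an integer, and let $K$ be a large multiple of $\delta^{-2}$. In Section IV-A, take $|\mathcal W|=1$ and $|\mathcal B|=\delta^{-3}$. Let the $v_i$ be the first $\delta^2K$ columns of each block, so that $n=K/\delta$, and let $\mu=0$. Given $S$ and $\alpha$ as in Proposition 5, deleting the at most $\delta K$ columns with $\alpha_i^2>1/\delta$ leaves a $\delta$-diffuse matrix. The same net argument gives $Z_K^*\le c_\delta\sqrt K$ with probability at least $1-e^{-K}$.

On the other hand, $M=n^{-1}\sum_iv_iv_i^T$ satisfies $\operatorname{tr}M=1$, $\operatorname{tr}M^2\ge1/K$ and $E\operatorname{tr}M^2\le(1+\delta)/K$. So $\operatorname{tr}M^2\le(1+2\delta)/K$ with probability at least $1/2$. For uniform $x$, the triangle and Hölder inequalities then give

$$G(x)\ge\operatorname{tr}M^{1/2}-1\ge(\operatorname{tr}M^2)^{-1/2}-1\ge\sqrt{K/(1+2\delta)}-1.$$

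Hence the worst ratio $Z_K^*/Z_K^{\rm SDP}$ over instances with nonnegative means tends to exactly $c$ as $K\to\infty$.

*Example 2: The Largest Subdeterminant:* Another way to select $K$ diverse alternatives is to maximize the principal subdeterminant $\det\Sigma_S$ over $|S|=K$. Nikolov [9] approximates this within $e^{K+o(K)}$. Çivril and Magdon-Ismail [19] and Di Summa *et al.* [20] prove hardness within $C^K$ for some constant $C>1$.

Consider the vectors of Proposition 5. For a yes instance, the optimum is one. For a no instance, fix $z>0$ and take all $\alpha_i=1$. We have $\log\det\Sigma_S\le F_z(OC)-K\log z$. Use (21), the second bound in (22), (25) and the union bound over $S$. With probability at least $1-e^{-K}$, every $S$ satisfies

$$\frac1K\log\det\Sigma_S\le L(e^{8\delta}z)-\log z+\delta+(2\delta+\sqrt{2\delta})\sqrt z.$$

In the parametrization following (6), $L(z)-\log z=-\log\sigma-\sigma$, which tends to $-1$ as $z\to\infty$. Choose $z$ large and then $\delta$ small. Rounding the vectors as in Corollary 2 changes both bounds on $K^{-1}\log\det\Sigma_S$ by $o(1)$.

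It follows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm approximates the largest principal subdeterminant of a positive semidefinite matrix within $C^K$ for any constant $1<C<e$.

## VI. CONCLUSION

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximation threshold for product selection in CMM is $8/(3\pi)$ when the means are nonnegative. For arbitrary means, the threshold for the gain over the best single product is $64/(9\pi^2)$. As $K$ grows, one semidefinite program followed by volume sampling approaches both values. The upper and lower bounds meet because both reduce to the scalar problem (6).

The error term $O(K^{-1/5})$ in Proposition 3 has not been optimized, and it gives no guarantee for the rounding at the small values of $K$ used in [1]. A sharp bound for each $K$ would be useful in practice. It also remains to derandomize the algorithm and the reduction, and to find the worst-case ratio of the greedy swapping heuristic.
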